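# Manifold means for curves with a prescribed pattern of peaks and troughs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the manifold mean of time-warped functional data when the warping functions are unrestricted. The manifold consists of all curves with $k$ alternating peaks and troughs whose heights lie in given intervals, and carries the geodesic distance induced by $L^2$. It is isometric to a subset of a Hilbert space exactly when the heights are fixed. The representation map is then the cumulative total variation, and the manifold mean is explicit. When the heights vary, but every peak stays above its neighboring troughs, the completed manifold has nonpositive curvature in the CAT(0) sense. Every distribution then has a unique manifold mean, which inherits Lipschitz bounds from the data and is estimable at the root-$n$ rate from fully observed curves. When a peak and a trough can merge, uniqueness fails already for a sample of two curves.

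## 1. Introduction

Samples of curves often share a sequence of peaks and troughs, which occur at different times and heights for different subjects. Growth velocities are a familiar example. The cross-sectional mean blurs these features [14]. Chen and Müller [9] proposed to view such data as lying on a nonlinear manifold in $L^2$, and to summarize them by a manifold mean and manifold modes of variation. Their construction builds on ISOMAP [17] and assumes that the manifold is finite-dimensional and isometric to a Euclidean domain.

In curve registration, however, the warping functions are usually not confined to a parametric family. The set swept out by the data is then infinite-dimensional. What is its geodesic distance, and does it still have a well-defined manifold mean?

We show that the answer is governed by the heights of the peaks and troughs. With fixed heights the manifold is flat, whatever the number of peaks. With variable heights it is never flat. It is nonpositively curved if adjacent heights are kept apart, and it has nonunique means if they can cross. These three regimes parallel the three simulation examples in [9].

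Earlier calculations of $L^2$ geodesic distances for deformed functions mainly concern parametric families, such as articulated images [12] and families of densities [1]. Dimeglio et al. [11] identified the intrinsic median for the one-dimensional shift model and treated richer deformations numerically. Shape-preserving means have also been sought by changing the metric. For the elastic mean [15], recent theory imposes additional assumptions to obtain uniqueness, because the spaces involved are not nonpositively curved [7]. Wasserstein barycenters need not preserve even unimodality [18].

The work closest to our flat case is that of Chakraborty and Panaretos [8], who register curves by means of their cumulative total variation. They average the inverses of these functions and do not consider $L^2$ geodesics. Describing curves by their extreme values and a warping function appears in [10]. Our use of nonpositive curvature follows the precedent of tree space [3], and gluing a chain of convex sets is a device familiar from billiards [6]. To our knowledge, the geometry of the manifolds considered here has not been determined before.

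Section 2 introduces the manifolds and a way of unfolding them. Section 3 contains the main results, Section 4 treats estimation, and Section 5 gives examples. Assumptions and proofs are collected in the Appendix.

## 2. Shape manifolds in function space

### 2.1. Preliminaries

Fix $k\ge1$ and compact intervals $A_j=[a_j^-,a_j^+]$, $0\le j\le k+1$, where $A_0$ and $A_{k+1}$ are single points. We call them *ranges*. Put $\epsilon_j=(-1)^{j+1}$. The *shape manifold* $\mathcal M$ is the set of continuous $f:[0,1]\to\mathbb R$ that have *turning times* $0=s_0<s_1<\dots<s_{k+1}=1$ with

$$f(s_j)\in A_j,\qquad \epsilon_jf\ \text{ nondecreasing on }[s_{j-1},s_j].$$

Odd indices are peaks and even indices are troughs. Throughout we impose the normalization (A1) of the Appendix, which discards unattainable heights and allows every stretch to be nonconstant. The ranges are *separated*, condition (A2), if adjacent ranges are disjoint.

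Let $\|\cdot\|$ be the $L^2$ norm. As in [9], $d_g(f,g)$ is the infimum of the $L^2$ lengths of $L^2$-continuous paths in $\mathcal M$ from $f$ to $g$. We call $\mathcal M$ *isometric* if $d_g(f,g)=\|\psi(f)-\psi(g)\|$ for some map $\psi$ into a Hilbert space. This is the property that ISOMAP attempts to fit.

The elements of $\mathcal M$ are exactly the compositions $\mu_a\circ h$. Here $a\in\prod A_j$ satisfies $\epsilon_j(a_j-a_{j-1})\ge0$, the function $\mu_a$ interpolates the points $(j,a_j)$ linearly, and $h$ is continuous and nondecreasing from $[0,1]$ onto $[0,k+1]$. The pairs $(a,h)$ form a convex set, which is totally bounded in $\mathbb R^{k+2}\times L^2$, and $(a,h)\mapsto\mu_a\circ h$ is Lipschitz into $L^2$. Hence the $d_g$-completion $\overline{\mathcal M}$ is a compact length space, and so is geodesic. Each of its points determines an $L^2$ function.

Following Proposition 1 of [9], a *manifold mean* of a random $X\in\mathcal M$ is a point

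$$\mu^{\mathcal M}\in\mathop{\arg\min}_{x\in\overline{\mathcal M}}\ \mathrm E\,d_g^2(x,X).$$

It exists by compactness.

### 2.2. Unfolding the curves

Suppose the ranges are separated. Let $c_j$ be the inner end of $A_j$, that is, $a_j^-$ for odd $j$ and $a_j^+$ for even $j$. Set

$$b_0=0,\qquad b_j=b_{j-1}+|c_j-c_{j-1}|,\qquad \Delta=\min_j(b_j-b_{j-1})>0.$$

Let $z$ be the zigzag function that interpolates the points $(b_j,c_j)$ linearly.

The *comb* $\Gamma$ is the metric tree with *spine* $[0,b_{k+1}]$ and a *tooth* of length $a_j^+-a_j^-$ attached at each $b_j$. A point $p$ has a spine coordinate $B(p)$ and tooth coordinates $T_1(p),\dots,T_k(p)\ge0$, where $T_j(p)>0$ only if $B(p)=b_j$. The tree metric $\rho$ is the $\ell^1$ distance in these coordinates. The *height* of $p$ is

$$\pi(p)=z(B(p))+\sum_j\epsilon_jT_j(p).$$

The map $\pi$ is 1-Lipschitz. It is isometric on each arc $\Gamma_j=\{b_{j-1}\le B\le b_j\}$, and it maps tooth $j$ onto $A_j$.

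The *lift* $F:[0,1]\to\Gamma$ of $f\in\mathcal M$ sends $t\in[s_{j-1},s_j]$ to the point of $\Gamma_j$ at height $f(t)$. It is a *tour*: a continuous path from the left to the right end of the spine, along which $B$ is nondecreasing and each $T_j$ is unimodal. Unimodal means nondecreasing and then nonincreasing. For tours $F,G$ put

$$D(F,G)^2=\int_0^1\rho(F(t),G(t))^2\,dt .$$

**Proposition 1.** *Under (A1) and (A2), the lift does not depend on the choice of turning times. It is a bijection from $\mathcal M$ onto the set of tours, and it preserves continuity and length of paths. For $f,g\in\mathcal M$ with lifts $F,G$,*

$$\|f-g\|\le D(F,G)\le d_g(f,g)\le\sqrt3\,D(F,G). \tag{2.1}$$

*No constant smaller than $\sqrt3$ is valid for all separated ranges. Moreover,*

$$d_g(f,g)\le C_A\|f-g\|_\infty, \tag{2.2}$$

*where $C_A$ depends only on the ranges.*

The geodesic distance is thus known explicitly up to a factor that does not depend on the number of peaks.

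## 3. Geometry and manifold means

### 3.1. Time warping alone

Let $V_f(t)$ be the total variation of $f$ on $[0,t]$. If every range is a single point, the comb has no teeth, the lift of $f$ is $V_f$, and $f=z\circ V_f$.

**Theorem 1.** *Under (A1), $\mathcal M$ is isometric if and only if every range is a single point. In that case*

$$d_g(f,g)=\|V_f-V_g\|, \tag{3.1}$$

*and $f\mapsto V_f$ maps $\mathcal M$ onto the convex set of continuous nondecreasing surjections $[0,1]\to[0,b_{k+1}]$.*

Let $\mu$ be a continuous template with finitely many strictly monotone pieces. Its warpings $\mu\circ h$ by increasing homeomorphisms correspond to the strictly increasing $V$, which again form a convex set. So (3.1) is also the geodesic distance on this orbit.

**Corollary 1.** *Suppose every range is a single point, and let $(\lambda_j,\phi_j)$ be the eigenpairs of the covariance of $V_X$. The manifold mean and the manifold modes of variation of [9] are*

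$$\mu^{\mathcal M}=z\circ \mathrm EV_X,\qquad X^{\mathcal M}_{j,\alpha}=z\circ\bigl(\mathrm EV_X+\alpha\lambda_j^{1/2}\phi_j\bigr),$$

*the latter whenever the argument of $z$ is nondecreasing. If $X$ is continuously differentiable and $\mathrm E\|X'\|_\infty<\infty$, then, away from the turning times of $\mu^{\mathcal M}$,*

$$|(\mu^{\mathcal M})'(t)|=\mathrm E|X'(t)|. \tag{3.2}$$

*If also $P(X'(t)=0)<1$ for all $t\in(0,1)$, then $\mu^{\mathcal M}$ has a corner at each peak and trough.*

The cross-sectional mean averages velocities, whereas the manifold mean averages speeds. It reproduces the extreme values of the template exactly. Under the last condition, however, it cannot equal a smooth template, no matter how the warping functions are centered.

### 3.2. Time warping with amplitude variation

A complete geodesic space is a *Hadamard space*, or complete CAT(0) space, if its geodesic triangles are at least as thin as Euclidean triangles with the same side lengths [4]. Let $\mathcal M_\Lambda$ be the set of $\Lambda$-Lipschitz curves in $\mathcal M$.

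**Theorem 2.** *Under (A1) and (A2), $\overline{\mathcal M}$ is a Hadamard space, and every nonempty $\mathcal M_\Lambda$ is a compact, geodesically convex subset. Consequently:*

1. *every random $X\in\mathcal M$ has exactly one manifold mean;*
2. *the means of $X$ and $Y$ are at distance at most $\mathrm E\,d_g(X,Y)$;*
3. *if $X\in\mathcal M_\Lambda$ almost surely, then $\mu^{\mathcal M}\in\mathcal M_\Lambda$.*

For Lipschitz data the mean is therefore an ordinary curve, with the same pattern of peaks and troughs and with heights in the same ranges. Neither isometry nor concentration of the distribution is needed.

### 3.3. Merging features

**Theorem 3.** *Assume (A1), and suppose that $A_j\cap A_{j+1}$ has nonempty interior for some $j$. Then there are $f,g\in\mathcal M$ such that the distribution with mass $1/2$ at each has two manifold means that differ as $L^2$ functions. In particular, $\overline{\mathcal M}$ is not a Hadamard space.*

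Apart from the boundary case in which adjacent ranges meet in a single point, separation is thus necessary and sufficient for all manifold means to be unique.

## 4. Asymptotic properties

Let $(X_i,\hat X_i)$, $1\le i\le n$, be i.i.d. pairs in $\mathcal M\times\mathcal M$, where $\hat X_i$ is a reconstruction of $X_i$ from its measurements. Let $\hat\mu^{\mathcal M}$ be the manifold mean of the empirical distribution of the $\hat X_i$.

**Corollary 2.** *Under (A1) and (A2),*

$$\bigl\{\mathrm E\,d_g^2(\hat\mu^{\mathcal M},\mu^{\mathcal M})\bigr\}^{1/2}\le\Bigl\{\frac{\mathrm E\,d_g^2(X_1,X_2)}{2n}\Bigr\}^{1/2}+C_A\bigl\{\mathrm E\|\hat X_1-X_1\|_\infty^2\bigr\}^{1/2}.$$

The first term comes from a known stability argument for Hadamard spaces [5, 13], which Theorem 2 makes applicable. The second comes from (2.2).

Any smoother $\tilde X_i$ can be used to obtain $\hat X_i$. Choose an element of $\mathcal M$ that is within $1/n$ of being nearest to $\tilde X_i$ in the supremum norm. Then $\|\hat X_i-X_i\|_\infty\le2\|\tilde X_i-X_i\|_\infty+1/n$. In contrast to Theorem 1 of [9], no intrinsic dimension enters and no rate for ISOMAP is assumed. In exchange, the pattern and the ranges must be specified.

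## 5. Examples

Let $f$ and $g$ be tent functions that vanish at $0$ and $1$ and reach height $1$ at $t=1/4$ and $t=3/4$, respectively. Then $\|f-g\|^2=4/27$, while (3.1) gives $d_g^2(f,g)=8/27$. The cross-sectional mean is constant at $2/3$ on $[1/4,3/4]$. The manifold mean agrees with it outside this interval, and inside it rises linearly to height $1$ at $t=1/2$ and falls back.

The first simulation example of [9] warps a template with two peaks. It is a curve inside a flat shape manifold with $k=3$. The second consists of Gaussian densities, which have one peak of variable height, as in Theorem 2. In the third, two peaks can merge, as in Theorem 3. The last two analogies disregard variation in the end values.

A manifold mean depends on the manifold used to define it. In [9] the mean for the one-parameter warping family is found to be close to the smooth template. Corollary 1 shows that corners appear once all warpings are admitted.

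## 6. Discussion

For unrestricted warping, the isometry assumption of [9] holds exactly without amplitude variation, and fails as soon as one height is allowed to vary. Existence, uniqueness and stability of the manifold mean survive this failure, provided that features cannot merge. Since $\mathcal M_\Lambda$ is convex, Theorem 2 also describes the geodesic distance of this compact subset of $L^2$ in its own right.

We have not settled uniqueness when adjacent ranges merely touch. For variable heights we give no closed form or algorithm for the mean, and we have not studied how to select $k$ and the ranges from data.

## Appendix: Assumptions and proofs

### A.1. Assumptions and cited results

**(A1)** If $i$ is even, $j$ is odd and $|i-j|=1$, then $a_i^-\le a_j^-$, $a_i^+\le a_j^+$ and $a_i^-<a_j^+$.

**(A2)** $A_{j-1}\cap A_j=\varnothing$ for $1\le j\le k+1$.

We use the following facts.

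**(H1)** [4, Chapters II.1, II.2, II.11]. Finite metric trees and $\ell^2$ products of Hadamard spaces are Hadamard. In a Hadamard space geodesics are unique, the distance between two constant-speed geodesics is convex, and nearest-point projection onto a closed convex set is 1-Lipschitz. Gluing two Hadamard spaces along isometric closed convex subsets gives a Hadamard space (Reshetnyak's theorem).

**(H2)** [2]. A geodesic space is CAT(0) if and only if all quadruples of points satisfy

$$d^2(x_1,x_3)+d^2(x_2,x_4)\le d^2(x_1,x_2)+d^2(x_2,x_3)+d^2(x_3,x_4)+d^2(x_4,x_1).$$

**(H3)** [16]. In a compact Hadamard space, $\mathrm E d^2(\cdot,X)$ has a unique minimizer $m_X$. It lies in every closed convex set that carries $X$, and

$$\mathrm Ed^2(x,X)-\mathrm Ed^2(m_X,X)\ge d^2(x,m_X),\qquad d(m_X,m_Y)\le\mathrm Ed(X,Y).$$

Also, any four points satisfy

$$d^2(x,y')+d^2(x',y)-d^2(x,y)-d^2(x',y')\le2d(x,x')d(y,y').$$

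### A.2. Proof of Proposition 1

*Step 1: Turning times interlace.* Let $f\in\mathcal M$ have turning times $s_j$. Let $g$ be continuous, with $\epsilon_jg$ nondecreasing on $[s'_{j-1},s'_j]$, where $0=s'_0\le\dots\le s'_{k+1}=1$. Suppose $\eta=\|f-g\|_\infty<\Delta/2$. On any interval where $f$ and $g$ are monotone in opposite directions, their oscillations add up to at most $2\eta$.

We claim that $s_{j-1}<s'_j<s_{j+1}$ for $1\le j\le k$. If $j$ is the least index with $s_j'\ge s_{j+1}$, then $[s_j,s_{j+1}]\subset[s'_{j-1},s'_j]$. On $[s_j,s_{j+1}]$ the two functions have opposite directions and $f$ changes by at least $\Delta$, a contradiction. The other inequality is symmetric. It follows that $f$ and $g$ have opposite directions between $s_j$ and $s'_j$, so their oscillations there add up to at most $2\eta$.

Taking $g=f$, we find that $f$ is constant between $s_j$ and $s_j'$. Thus the $s'_j$ are again turning times, and they give the same lift. Conversely, a tour $F$ is the lift of $\pi\circ F\in\mathcal M$: take for $s_j$ a maximizer of $T_j\circ F$ on $\{B\circ F=b_j\}$. This proves the bijection.

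*Step 2: The lift is continuous.* Let $f_n\to f$ in $L^2$, all in $\mathcal M$. Along a subsequence, $f_n\to f$ almost everywhere and the turning times of $f_n$ converge to some $s'_j$. Then $\epsilon_jf$ is nondecreasing on $[s'_{j-1},s'_j]$, so the $s_j'$ are turning times of $f$ by Step 1.

For $t\in(s'_{j-1},s_j')$ and large $n$, both $F_n(t)$ and $F(t)$ lie in $\Gamma_j$. Hence $F_n\to F$ almost everywhere, and $D(F_n,F)\to0$. The functions $B\circ F_n$ are monotone, have fixed end values and have a continuous limit, so they converge uniformly. Every subsequence has such a further subsequence, so both conclusions hold for the whole sequence.

*Step 3: The lift preserves length.* Since $\pi$ is 1-Lipschitz, lifting cannot shorten a path. For the converse it suffices to show that $D(F_0,F_1)$ is at most the length of any continuous path $(f_\tau)_{0\le\tau\le1}$ in $\mathcal M$, because this can be applied to subpaths. By Step 2,

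$$\omega_N=\max_i\|B\circ F_{(i+1)/N}-B\circ F_{i/N}\|_\infty\to0 .$$

Fix $t$ and put $p_i=F_{i/N}(t)$. We claim that, once $\omega_N<\Delta$,

$$\rho(p_0,p_N)\le\sum_i|\pi(p_{i+1})-\pi(p_i)|+2k\omega_N. \tag{A.1}$$

By symmetry assume $B(p_0)\le B(p_N)$. If no $b_j$ lies strictly between these numbers, both points lie in one $\Gamma_j$ and (A.1) is clear. Otherwise let $b_r,\dots,b_{r'}$ be those that do. Then

$$\rho(p_0,p_N)=\epsilon_r(c_r-\pi(p_0))+\sum_{j=r+1}^{r'}\epsilon_j(c_j-c_{j-1})+\epsilon_{r'+1}(\pi(p_N)-c_{r'}).$$

Let $i_j$ be the first index with $B(p_{i_j})\ge b_j$. Then $B(p_{i_j})\le b_j+\omega_N$, and so $\epsilon_j(\pi(p_{i_j})-c_j)\ge-\omega_N$. Each $c_j$ has coefficient $2\epsilon_j$ in the last display. Replacing it by $\pi(p_{i_j})$ therefore lowers the expression by at most $2\omega_N$. As the $i_j$ are nondecreasing, the resulting expression is at most the sum in (A.1). This proves the claim.

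Taking $L^2$ norms in $t$ gives

$$D(F_0,F_1)\le\sum_i\|f_{(i+1)/N}-f_{i/N}\|+2k\omega_N,$$

and we let $N\to\infty$. From now on we identify curves with their tours, so that $d_g$ is the length metric induced by $D$. In particular, $\|f-g\|\le D\le d_g$.

*Step 4: A path in three legs.* Given tours $F,G$, let

$$H_j=\max_t\min\{T_j(F(t)),T_j(G(t))\}.$$

Obtain tours $F',G'$ by truncating each $T_j$ at $H_j$. Consider the three legs $F\to F'\to G'\to G$, on each of which every value moves at constant speed along a geodesic of $\Gamma$. The length of a leg is the $D$-distance between its ends.

The first and third legs consist of tours, because they only apply nondecreasing functions to the $T_j$. For the middle leg, choose for each $j$ with $H_j>0$ a time at which the maximum defining $H_j$ is attained. At that time $F'$ and $G'$ coincide, and both are at their furthest point on tooth $j$. Neither enters a tooth with $H_j=0$. Thus, between consecutive chosen times, with $0$ and $1$ added, $F'$ and $G'$ traverse the same arc monotonically. Convex combinations of monotone functions are monotone, so the middle leg also consists of tours.

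If $\min(x,y)\le H$, then $|x-y|=(x-H)_++|x\wedge H-y\wedge H|+(y-H)_+$. Hence, at every $t$,

$$\rho(F,F')+\rho(F',G')+\rho(G',G)=\rho(F,G).$$

The squared lengths of the legs therefore add up to at most $D(F,G)^2$. The Cauchy–Schwarz inequality completes (2.1).

*Step 5: The bound (2.2).* Let $\eta=\|f-g\|_\infty<\Delta/2$, with turning times $s_j$ and $s'_j$. If $t$ lies between no pair $s_j,s_j'$, then $F(t)$ and $G(t)$ lie in a common $\Gamma_j$ and are within $\eta$ of each other. If $t$ lies between $s_j$ and $s'_j$, Step 1 gives

$$\rho(F(t),F(s_j))+\rho(G(s_j),G(t))\le2\eta.$$

Also $\rho(F(s_j),G(s_j))\le\eta$, because $F(s_j)\in\Gamma_j\cap\Gamma_{j+1}$ and $G(s_j)\in\Gamma_j\cup\Gamma_{j+1}$. So $D\le3\eta$. For $\eta\ge\Delta/2$ use $D\le\operatorname{diam}\Gamma$. Now apply (2.1).

*Step 6: Sharpness.* Take $k=2$ and the ranges $\{0\}$, $[1,1+\ell]$, $[-\ell,0]$, $\{1\}$. Put $\delta=\ell^{-2}$, with $\ell$ large. Consider two step functions:

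- $F^*$ is the tip of tooth 2 on $[0,\delta)$ and its base on $[\delta,1]$;
- $G^*$ is the base of tooth 1 on $[0,1-\delta]$ and its tip on $(1-\delta,1]$.

Then $D(F^*,G^*)^2=2\delta(\ell+1)^2+1-2\delta\to3$. Approximate them in $D$ by tours $F,G$ with $B(F(\delta))\ge b_2$ and $B(G(1-\delta))\le b_1$.

On any path $(F_\tau)$ from $F$ to $G$, let $\tau_1$ be the last parameter with $B(F_\tau(\delta))\ge b_2$. Let $\tau_2$ be the first later one with $B(F_\tau(1-\delta))\le b_1$. By Step 2 these exist, $T_2\circ F_{\tau_1}$ vanishes on $[0,\delta]$, and $T_1\circ F_{\tau_2}$ vanishes on $[1-\delta,1]$. Between $\tau_1$ and $\tau_2$, the spine coordinate drops by at least $1$ throughout $[\delta,1-\delta]$.

Up to the approximation error, the three portions of the path thus have lengths at least $1$, $\sqrt{1-2\delta}$ and $1$. So $d_g/D$ can be brought arbitrarily close to $\sqrt3$. ∎

### A.3. Proof of Theorem 2

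We first treat sampled curves and then pass to the limit. A subset of a metric space is called Hadamard if it is so in its induced length metric.

**Lemma 1.** *Let $Z=P_0\cup\dots\cup P_N$, where the $P_i$ are closed Hadamard subsets of a metric space. Suppose that each $W_i=P_i\cap P_{i+1}$ is nonempty, contains $P_l\cap P_{i+1}$ for all $l\le i$, and is the image of a 1-Lipschitz retraction of $Z$. Then $Z$ is Hadamard.*

*Proof.* Suppose inductively that $Q=P_0\cup\dots\cup P_i$ is Hadamard. We have $Q\cap P_{i+1}=W_i$. The retraction does not increase lengths. Hence $W_i$ is closed and convex in both $Q$ and $P_{i+1}$, and the two length metrics agree on it.

A path in $Q\cup P_{i+1}$ stays in one of the two sets before its first visit to $W_i$, and likewise after its last visit. The portion in between can be retracted into $W_i$. So the length metric of the union is the glued metric, and (H1) applies. ∎

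Let $Z_N\subset\Gamma^N$ be the compact set of sequences $p=(p_1,\dots,p_N)$ along which $B$ is nondecreasing and each $T_j$ is unimodal. Put $D_N(p,q)^2=N^{-1}\sum_i\rho(p_i,q_i)^2$, and let $d_N$ be the induced length metric.

**Lemma 2.** *$Z_N$ is Hadamard.*

*Proof.* Order the pieces of $\Gamma$ as first spine segment, first tooth, second spine segment, and so on. For a union $\Gamma'$ of consecutive pieces, let $Z_N(\Gamma')=Z_N\cap(\Gamma')^N$, with $Z_0(\Gamma')$ a single point. We show by induction on the number of pieces that $Z_N(\Gamma')$ is Hadamard for all $N$.

For a spine segment it is a convex Euclidean set. For a tooth it is the union of the convex sets $P_i$ of sequences that are nondecreasing up to index $i$ and nonincreasing afterwards. A sequence in $P_l\cap P_{i+1}$, $l\le i$, is constant from $l$ to $i+1$, and so lies in $P_i$. Lemma 1 applies, with Euclidean projections as retractions.

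Now let $\Gamma'$ be followed by a piece $\Gamma''$. They meet in a single point $q$ of the spine, and

$$Z_N(\Gamma'\cup\Gamma'')=\bigcup_{i=0}^NP_i,\qquad P_i=Z_i(\Gamma')\times Z_{N-i}(\Gamma'').$$

Each $P_i$ is Hadamard, since the length metric of a product is the product of the length metrics. A sequence in $P_l\cap P_{i+1}$, $l\le i$, equals $q$ at the indices $l+1,\dots,i+1$, and so lies in $P_i$.

Let $r'$ collapse $\Gamma''$ to $q$, and let $r''$ collapse $\Gamma'$ to $q$. Then

$$p\mapsto(r'p_1,\dots,r'p_i,\ q,\ r''p_{i+2},\dots,r''p_N)$$

is a 1-Lipschitz retraction onto $P_i\cap P_{i+1}$. Lemma 1 applies again. ∎

*Interpolation and sampling.* For $p\in Z_N$, let $p_0$ and $p_{N+1}$ be the two ends of the spine. Let $E_Np$ take the value $p_i$ at $i/(N+1)$ and follow constant-speed geodesics in between. Every coordinate is monotone along a geodesic of $\Gamma$, so $E_Np$ is a tour. Convexity of $\rho$ gives $D(E_Np,E_Nq)\le D_N(p,q)$, and hence

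$$d_g(E_Np,E_Nq)\le d_N(p,q). \tag{A.2}$$

For $u\in[0,1]$, put $t_i=(i-1+u)/N$ and $R_{N,u}F=(F(t_1),\dots,F(t_N))\in Z_N$. By uniform continuity of $F$ and (2.1),

$$\sup_u d_g(E_NR_{N,u}F,F)\to0. \tag{A.3}$$

**Lemma 3.** *Given finitely many pairs of tours $(F^r,G^r)$, an integer $N$ and $\delta>0$, there is $u$ such that*

$$\sum_rd_N^2(R_{N,u}F^r,R_{N,u}G^r)\le\sum_rd_g^2(F^r,G^r)+\delta .$$

*Proof.* Let $(F_\tau)_{0\le\tau\le1}$ be a constant-speed path of tours of length $L$. The functions

$$J_m(t)=2^m\sum_{l<2^m}\rho\bigl(F_{l2^{-m}}(t),F_{(l+1)2^{-m}}(t)\bigr)^2$$

increase with $m$ and have integrals at most $L^2$. So their limit $J$ satisfies $\int J\le L^2$.

Put $K(u)=N^{-1}\sum_iJ(t_i)$. By the Cauchy–Schwarz inequality, the $D_N$-increments of $\tau\mapsto R_{N,u}F_\tau$ over any dyadic partition of a dyadic interval $[\tau,\tau']$ add up to at most $\{K(u)(\tau'-\tau)\}^{1/2}$. If $K(u)<\infty$, this map therefore extends from the dyadic rationals to a continuous path in $Z_N$ of length at most $K(u)^{1/2}$. Thus

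$$d_N^2(R_{N,u}F_0,R_{N,u}F_1)\le K(u),\qquad \int_0^1K(u)\,du\le L^2.$$

Apply this to nearly shortest paths for the given pairs, add the functions $K$, and choose $u$ at which the sum does not exceed its average. ∎

*Curvature.* Take four tours, and choose $u$ by Lemma 3 for the four sides of the quadrilateral. By Lemma 2, the sampled points satisfy the inequality in (H2). By (A.2) and (A.3), their diagonals are at least the diagonals of the original quadrilateral, up to $o(1)$.

Letting $N\to\infty$ and $\delta\to0$ proves the inequality for $d_g$ on $\mathcal M$. It extends to $\overline{\mathcal M}$ by continuity. This space is compact and geodesic, so it is Hadamard by (H2).

*Lipschitz curves.* A curve is $\Lambda$-Lipschitz exactly when its tour is, because $\pi$ is 1-Lipschitz and is isometric on each $\Gamma_j$. By the Arzelà–Ascoli theorem and (2.1), $\mathcal M_\Lambda$ is compact.

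Let $\kappa=\Lambda/N$. For $1\le i<N$, consider the map that moves $p_i$ and $p_{i+1}$ equally toward each other until their distance is at most $\kappa$. It is the nearest-point projection of $\Gamma^N$ onto the closed convex set $\{\rho(p_i,p_{i+1})\le\kappa\}$, so it is 1-Lipschitz. It maps $Z_N$ into itself, because the new sequence consists of values of $E_Np$ at nondecreasing times. For $i=0$ or $i=N$ the same holds if the end of the spine is kept fixed.

The image of a 1-Lipschitz retraction of a Hadamard space is convex. Hence

$$C_N=\{p\in Z_N:\rho(p_i,p_{i+1})\le\kappa\ \text{ for }0\le i\le N\}$$

is convex in $(Z_N,d_N)$.

Let $F,G\in\mathcal M_\Lambda$. Their samples lie in $C_N$. By Lemma 3 we may choose $u=u_N$ so that the samples are at distance at most $d_g(F,G)+o(1)$. Their midpoint $m_N$ lies in $C_N$, so $E_Nm_N$ is $\Lambda(N+1)/N$-Lipschitz.

A subsequence of $E_Nm_N$ converges uniformly to a tour in $\mathcal M_\Lambda$. By (A.2) and (A.3), this tour is within $d_g(F,G)/2$ of both $F$ and $G$, so it is their midpoint. A closed set that contains the midpoints of its pairs is convex. Statements 1–3 now follow from (H3). ∎

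### A.4. Proofs of Theorems 1 and 3

If all ranges are points, (A1) implies (A2). The first and third legs in Step 4 of A.2 then vanish, so $d_g=D$. This proves (3.1), and the tours are exactly the functions described in Theorem 1.

The remaining assertions follow from one local model. We take $j$ odd; for even $j$, reverse all signs. There are two cases.

- **Case I.** The point $c$ is interior to $A_j$. Put $r=1$, $m=3$ and $O=\{y\in\mathbb R^3:y_1>y_2<y_3\}$.
- **Case II.** The point $c$ is interior to $A_j\cap A_{j+1}$. Put $r=2$, $m=4$ and $O=\{y\in\mathbb R^4:y_1>y_2<y_3>y_4\}$.

Let $K=\mathbb R^m\setminus O$, with its Euclidean length metric $d_K$. Let $e_i$ be the outer end of $A_i$, that is, $a_i^+$ for odd $i$ and $a_i^-$ for even $i$. Consider the sequence

$$w(y)=(e_0,\dots,e_{j-1},\ c+y_1,\dots,c+y_m,\ e_{j+r},\dots,e_{k+1}),$$

and let $N$ be its length. By (A1), the $e_i$ alternate strictly and $e_{j-1}<c$. Also $e_{j+1}<c$ in Case I, and $e_{j+2}>c$ in Case II.

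*Upper bound on distances.* Divide $[0,1]$ into $N$ equal cells. Let $f_{y,\eta}$ equal $w_i(y)$ on cell $i$, except within $\eta\le1/(4N)$ of an interior cell boundary, where it interpolates linearly. For small $y\in K$ this curve lies in $\mathcal M$. In Case II, if $y$ has no descent, two turning times are placed in the same cell.

For fixed $y$, the curves $f_{y,\eta}$ have common turning times. The segments between them therefore lie in $\mathcal M$, and they converge in $d_g$ as $\eta\to0$ to a point $\Phi(y)\in\overline{\mathcal M}$. Since $\|f_{y,\eta}-f_{y',\eta}\|\le N^{-1/2}|y-y'|$, we obtain

$$d_g(\Phi(y),\Phi(y'))\le N^{-1/2}d_K(y,y')$$

for small $y,y'\in K$.

*Lower bound on distances.* Let $\Pi f\in\mathbb R^m$ list the averages of $f-c$ over the $m$ distinguished cells. The map $\Pi$ is $N^{1/2}$-Lipschitz, extends to $\overline{\mathcal M}$, and satisfies $\Pi\Phi(y)=y$.

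The $N$ cell averages of $f\in\mathcal M$ are values of $f$ at increasing times, so they change direction at most $k$ times. If $f$ is close to $\Phi(0)$, they retain the strict inequalities of $w(0)$. Then $\Pi f\in O$ would force $k+2$ changes of direction, in either case.

So $\Pi$ maps a neighborhood of $\Phi(0)$ into $K$. In a smaller neighborhood, $d_K(\Pi x,\Pi x')\le N^{1/2}d_g(x,x')$. Consequently, for small $y,y'\in K$,

$$d_g(\Phi(y),\Phi(y'))=N^{-1/2}d_K(y,y'), \tag{A.4}$$

and $\Pi$ sends every midpoint of $\Phi(y),\Phi(y')$ to a midpoint of $y,y'$.

*Case I: failure of isometry.* The set $K$ is the product of the line of constant vectors and a planar sector of angle $4\pi/3$. The sector is bounded by the rays through $v=(2,-1,-1)$ and $v'=(-1,-1,2)$. Thus $0$ is a $d_K$-midpoint both of $v,v'$ and of $v,-v$.

In a Hilbert space, a point and a midpoint determine the other endpoint, whereas $v'\ne-v$. After scaling, (A.4) shows that $\overline{\mathcal M}$, and hence $\mathcal M$, has no isometric embedding in a Hilbert space. This completes the proof of Theorem 1.

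*Case II: nonuniqueness.* Modulo constants, $O$ is the open cone spanned by

$$v_1=\tfrac14(3,-1,-1,-1),\qquad v_2=\tfrac12(-1,-1,1,1),\qquad v_3=\tfrac14(1,1,1,-3).$$

So $K$ is the product of a line and the cone over the complement of an open convex spherical triangle. In such a cone, geodesics between points at angular distance less than $\pi$ avoid the apex and project to shortest paths on the spherical complement [4, Proposition I.5.10].

Put $v_\theta^*=(1+\theta)v_1+(1-\theta)v_3$. The route from $v_2$ to $v_0^*$ along the boundary of the triangle, through $v_1$, has angular length

$$\arccos(-1/\sqrt3)+\arccos\sqrt{2/3}<\pi.$$

By symmetry the route through $v_3$ has the same length. For small $|\theta|$, a shortest path from $v_2$ to $v_\theta^*$ consists of great-circle arcs shorter than $\pi$ and bends only at vertices. By convexity, these arcs lie in the closed triangle, and hence on its boundary. So the path is one of the two boundary routes. The route through $v_1$ is strictly shorter if $\theta>0$, and strictly longer if $\theta<0$.

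Let $\chi(y)=(y_1-y_2)-(y_3-y_4)$, which is the coefficient of $v_1$ minus that of $v_3$. Every midpoint of $v_2,v_0^*$ has $\chi\neq0$. For small $\theta\neq0$, the sign of $\chi$ at the midpoint of $v_2,v_\theta^*$ is that of $\theta$. For a fixed small $\beta>0$, the same statements hold for $\chi\circ\Pi$ at midpoints of $x=\Phi(\beta v_2)$ and $x_\theta=\Phi(\beta v_\theta^*)$.

It remains to move these points into $\mathcal M$. Since $\overline{\mathcal M}$ is compact, midpoint sets depend upper semicontinuously on the endpoints. So there is $\delta>0$ such that $\chi\circ\Pi\ne0$ at all midpoints of pairs within $\delta$ of $(x,x_0)$.

Choose a small $\theta>0$, and then $f,g_+,g_-\in\mathcal M$ close to $x,x_\theta,x_{-\theta}$. We can arrange that $\pm\chi\circ\Pi>0$ at all midpoints of $f,g_\pm$. We can also arrange that $g_-$ and $g_+$ are joined by a rectifiable path $(g_\tau)$ in $\mathcal M$ along which $(f,g_\tau)$ stays within $\delta$ of $(x,x_0)$.

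Consider the set of $\tau$ for which some midpoint of $f,g_\tau$ has $\chi\circ\Pi\ge0$, and the corresponding set for $\chi\circ\Pi\le0$. Both are closed and nonempty, and together they cover the parameter interval. Hence they intersect. At a common $\tau$, the pair $f,g_\tau$ has two midpoints with opposite signs of $\chi\circ\Pi$, which therefore differ as $L^2$ functions. The manifold means of two equally weighted points are exactly their midpoints. This proves Theorem 3. ∎

### A.5. Proofs of the corollaries

*Corollary 1.* By bounded convergence, $\mathrm EV_X$ is a continuous nondecreasing surjection onto $[0,b_{k+1}]$. By (3.1) it is the lift of the unique manifold mean. The modes are those of [9], with $\psi(f)=V_f$ and $\psi^{-1}(V)=z\circ V$.

Under the smoothness assumption, $\mathrm EV_X$ has the continuous derivative $\mathrm E|X'|$. The slope of $z$ is $\pm1$ and changes sign at $b_1,\dots,b_k$. This gives (3.2), and gives a corner wherever $\mathrm EV_X$ crosses one of these levels with positive derivative. ∎

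*Corollary 2.* Let $m$ be the sample mean of the $X_i$. Let $m'$ be the sample mean after $X_1$ is replaced by an independent copy $X^\circ$. By (H3), $d_g(m,m')\le d_g(X_1,X^\circ)/n$.

Add the variance inequalities in (H3) for the true and the empirical distribution, and take expectations. Exchangeability and the four-point inequality in (H3) give

$$
\begin{aligned}
2\,\mathrm Ed_g^2(m,\mu^{\mathcal M})&\le\mathrm E\{d_g^2(m,X^\circ)-d_g^2(m,X_1)\}\\
&=\tfrac12\mathrm E\{d_g^2(m,X^\circ)+d_g^2(m',X_1)-d_g^2(m,X_1)-d_g^2(m',X^\circ)\}\\
&\le \mathrm E\,d_g^2(X_1,X^\circ)/n .
\end{aligned}
$$

Also $d_g(\hat\mu^{\mathcal M},m)\le n^{-1}\sum_id_g(\hat X_i,X_i)$, again by (H3). Apply (2.2) and Minkowski's inequality. ∎
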